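# Marginal risk ratios from matched case–control studies without a propensity score model

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal risk ratios can be estimated from case–control data by weighting the cases with propensity scores fitted to the controls. This requires recorded confounders, a fitted model, and overlap between cases and controls. We ask whether a different way of sampling the controls can remove these requirements, and which way is best. Ordinary 1:$M$ matching cannot: for any fixed $M$, the exposures in the matched sets may not determine even the direction of the effect. We propose drawing matched controls for each case until one has the *same* exposure as the case, and using the number drawn as the case's weight. Under the null, this takes two controls per case on average. The asymptotic variance of the log marginal risk ratio is always less than twice that of weighting with the true propensity score. We then find the exact minimax rates, including logarithmic factors, of fixed-ratio, prespecified and sequential matched designs when the weights have a bounded moment of any order above one. The proposed design attains the best rate in every case, without tuning. If only the second moment is bounded, its error with $N$ participants is of order $N^{-1/2}$, whereas no design that fixes the numbers of controls in advance can guarantee better than $N^{-1/3}$.

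**Key words**: Case–control studies, matching, inverse sampling, inverse probability of treatment weighting, marginal risk ratio, minimax rates

## Introduction

Propensity scores can be estimated from the controls of a case–control (CC) study when, given the confounders, the controls have the exposure distribution of the source population [1,2]. Liu et al. [3] use this "control exchangeability" condition to estimate the marginal risk ratio (mRR) and the marginal risk ratio among the treated (mRRT). They consider inverse probability of treatment weighting (IPTW), the one-step estimator of Jiang et al. [4], and a procedure in which controls donate weights to cases. Each method carries a fit from the controls over to the cases, so they recommend checking case–control overlap as well as treatment overlap. They leave matched CC designs to future work.

Matching is attractive because it can hold fixed a factor, such as neighbourhood or clinic, that is hard to model. However, the usual matched odds ratios need not equal standardized ratios when effects are heterogeneous [5]. Case–control weighting recovers marginal effects from matched data but requires external prevalence information [6]. Work on improving control sampling has mainly targeted regression coefficients [7,8]. The design closest to ours is that of Keogh [7], who samples controls until the matched set becomes *discordant*, so that every set contributes to a conditional logistic regression.

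In this paper, we show that marginal risk ratios call for the opposite stopping rule. That a geometric waiting time is unbiased for a reciprocal probability is a classical fact of inverse sampling [9], and Neu and Bartók [10] used such waiting times as importance weights in online learning. To our knowledge, the resulting CC design and its optimality are new. Our main result gives matching upper and lower bounds for three classes of designs. Lee and Valiant [11] studied adaptive sampling for a related problem, estimating a bounded functional of a population of coins. Our proofs borrow randomized truncation from Rhee and Glynn [12], and Chebyshev approximation with moment matching from Wu and Yang [13].

## Methodology

Let $A$ be a binary exposure, $Y$ a binary outcome and $\boldsymbol C$ the confounders. Write $\pi_a(\boldsymbol C)=\mathbb P(A=a\mid\boldsymbol C)$, assumed positive, and $b_a(\boldsymbol C)=\mathbb P(Y=1\mid A=a,\boldsymbol C)$. The targets are those of Liu et al.,
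$$
\psi_{mRR}=\frac{\mathbb E(b_1)}{\mathbb E(b_0)},\qquad
\psi_{mRRT}=\frac{\mathbb E(\pi_1b_1)}{\mathbb E(\pi_1b_0)}.
$$
We assume that both are finite and positive. They are causal effects under consistency and no unmeasured confounding given $\boldsymbol C$.

Let $\mathbb E_1$ denote expectation among the cases. For a case, $p=\pi_A(\boldsymbol C)$ is the probability that a person with the same confounders is *concordant*, that is, has the same exposure. Define
$$
\alpha_a=\mathbb P(A=a\mid Y=1),\qquad
\theta_a=\mathbb E_1\{\mathbb I(A=a)/p\}.
$$
Bayes' rule gives $\theta_a=\mathbb E(b_a)/\mathbb P(Y=1)$, and hence the IPTW identities
$$
\psi_{mRR}=\frac{\theta_1}{\theta_0},\qquad
\psi_{mRRT}=\frac{\alpha_1}{\theta_0-\alpha_0}. \tag{1}
$$

### Matched designs

Cases are independent draws from the law of $(\boldsymbol C,A)$ given $Y=1$. For any case, the investigator can draw controls with the same value of $\boldsymbol C$, which need not be recorded. We assume control exchangeability in the following form: given the cases, control exposures are independent, and a control matched at $\boldsymbol C$ is exposed with probability $\pi_1(\boldsymbol C)$. This holds when controls are drawn with replacement from the case's stratum regardless of outcome. Departures are treated under "Design variants".

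We distinguish three nested classes of designs.

* A **fixed-ratio** design gives the same number $M$ of controls to every case.
* A **prespecified** design chooses the number of cases, and the number $M_i$ of controls for each, before any control's exposure is seen. These choices may be random and may depend on the cases' data.
* A **sequential** design may use everything observed so far to decide whether to enrol a new case or draw another control, and for which case.

**Proposition 1.** *For every $M$, there are two populations with the same distribution of exposures in 1:$M$ matched sets, such that both risk ratios are below one in the first and above one in the second. Both populations can have finitely many strata, an arbitrarily rare outcome, and conditional risk ratios in $[2/3,2]$.*

The proof is in Appendix C.

### Estimators

Under **concordance sampling**, controls are drawn for case $i$ until the first concordant one appears. Let $G_i$ be the number drawn, including the last. Given the case, $G_i$ is geometric with mean $1/p_i$, which is exactly its IPTW weight. With $n$ cases, we define
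$$
\hat\psi_{mRR}=\frac{\sum_{i=1}^n A_iG_i}{\sum_{i=1}^n(1-A_i)G_i},\qquad
\hat\psi_{mRRT}=\frac{\sum_{i=1}^n A_i}{\sum_{i=1}^n(1-A_i)(G_i-1)}. \tag{2}
$$
The second estimator divides the number of treated cases by the number of treated controls met while sampling for the untreated cases. It needs no controls for the treated cases.

### Inference

Let $w_i$ be the weight of case $i$ in (2). Thus $w_i=G_i$ for the mRR and $w_i=A_i+(1-A_i)(G_i-1)$ for the mRRT. Define
$$
\widehat{\mathrm{se}}^{\,2}=\sum_{a=0}^1\frac{\sum_{i:A_i=a}w_i^2}{\big(\sum_{i:A_i=a}w_i\big)^2}.
$$
Our benchmark is IPTW with the true propensity score. On the log scale, its asymptotic variances per case are
$$
\sigma^2_{mRR}=\mathbb E_1\{(p\,\theta_A)^{-2}\},\qquad
\sigma^2_{mRRT}=\frac1{\alpha_1}+\frac{\mathbb E_1\{(1-A)(1/p-1)^2\}}{(\theta_0-\alpha_0)^2}.
$$

**Theorem 1.**

*(a) Both estimators in (2) are strongly consistent. The mean number of controls per case is $\theta_0+\theta_1$, or $\theta_0$ if only the mRRT is wanted. These numbers equal 2 and 1 under the null $b_0=b_1$. If all conditional risk ratios lie in $[1/\Gamma,\Gamma]$, then $\theta_0+\theta_1\le1+\Gamma$.*

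*(b) If $\mathbb E_1(p^{-2})<\infty$, then for either target $\sqrt n(\log\hat\psi-\log\psi)\rightsquigarrow\mathcal N(0,v)$ and $n\,\widehat{\mathrm{se}}^{\,2}\to v$ almost surely, where*
$$
v_{mRR}=2\sigma^2_{mRR}-\frac1{\theta_0}-\frac1{\theta_1},\qquad
v_{mRRT}=2\sigma^2_{mRRT}+\frac{\psi_{mRRT}-1}{\alpha_1}.
$$

The moment condition in (b) says exactly that $\sigma^2_{mRR}$ is finite. No smoothness is assumed, and no condition is placed on the overlap between the covariates of the cases and those of the population.

We can also compare designs of equal size. Consider a frequency-matched study, in which controls are sampled independently with the covariate distribution of the cases. Suppose that $\boldsymbol C$ is recorded, and that each $\theta_a$ in (1) is estimated by the efficient one-step estimator [3,4] with its true nuisance functions.

**Proposition 2.** *Assume $b_0=b_1$ and $\mathbb E_1(p^{-2})<\infty$. With $N$ participants and the best ratio of controls to cases, the frequency-matched study has asymptotic variance $4\sigma^2/N$ for either log risk ratio. With $N$ expected participants, concordance sampling has asymptotic variance $4\sigma^2_{mRRT}/N$ for the mRRT and $6(\sigma^2_{mRR}-1)/N$ for the mRR.*

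Under the null, doing without the covariates and the nuisance functions therefore costs nothing for the mRRT. For the mRR it multiplies the variance by a factor in $[9/8,3/2)$.

### Design variants

**Proposition 3.**

*(a) Finite strata. Suppose that a case with exposure $a$ belongs to a stratum of $m$ people, of whom $m_a$, including the case, have exposure $a$. List the other members in random order regardless of outcome, and put the case last. The position $G$ of the first concordant person has mean $m/m_a$.*

*(b) Imperfect controls. Suppose that matched sets are independent and identically distributed. Suppose also that, given the case and the earlier draws, each control's odds of exposure are within a factor $\Lambda$ of $\pi_1(\boldsymbol C)/\pi_0(\boldsymbol C)$. Then the limit of $\hat\psi_{mRRT}$ is within a factor $\Lambda$ of its target, and that of $\hat\psi_{mRR}$ is within a factor $\Lambda^2$.*

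By (a), $G$ is exactly unbiased for the weight that a fully stratified analysis of the whole cohort would use. Part (b) covers caliper matching. It also covers controls drawn only from non-cases, with $\Lambda=1/(1-\bar b)$ when all risks are at most $\bar b$. Theorem 1 and Propositions 2 and 3 are proved in Appendix A.

### Optimal sampling of controls

Proposition 1 leaves open whether one could do as well by letting $M$ grow with the study, or by varying it between cases. To settle this, fix $k>1$, $K>2^k$ and $0<\kappa\le1/4$. Let $\mathcal P_k$ be the class of populations satisfying
$$
\mathbb E_1(p^{-k})\le K,\qquad \min(\alpha_0,\ \alpha_1,\ \theta_0-\alpha_0)\ge\kappa .
$$
Larger $k$ means better treatment overlap, and $2^k$ is the value of the moment when $\pi_1\equiv1/2$. The investigator may record $\boldsymbol C$, but nothing further is assumed about $\pi_a$ or $b_a$.

For a class of designs, let $R_N$ be the infimum of all $r$ such that some design in the class, with at most $N$ participants, and some estimator satisfy
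$$
\inf_{\mathbb P\in\mathcal P_k}\Pr\big(|\log\hat\psi-\log\psi|\le r\big)\ge0.95 .
$$
Thus $R_N$ is the smallest attainable half-width of a fixed-length 95% confidence interval. The design, including the ratio $M$, may depend on $N$, $k$, $K$ and $\kappa$.

**Theorem 2.** *For either target and all large $N$, $R_N$ lies between two positive constant multiples of the entry in Table 1. The constants depend only on $k$, $K$ and $\kappa$. For every $k$, the sequential rate is attained by running concordance sampling until the budget is spent and applying (2) to the completed sets. The lower bounds remain valid if the outcome is arbitrarily rare and all conditional risk ratios lie in $[2/3,2]$.*

**Table 1.** Minimax rates with $N$ participants.

| Overlap | Fixed-ratio | Prespecified | Sequential |
|---|---|---|---|
| $1<k\le2$ | $N^{-\frac{k-1}{k+1}}$ | $N^{-\frac{k-1}{k+1}}$ | $N^{-\frac{k-1}{k}}$ |
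| $2<k<3$ | $(N\log N)^{-\frac{k-1}{2k-1}}$ | $N^{-\frac{k-1}{k+1}}$ | $N^{-1/2}$ |
| $k=3$ | $(N\log N)^{-2/5}$ | $(\log N/N)^{1/2}$ | $N^{-1/2}$ |
| $k>3$ | $(N\log N)^{-\frac{k-1}{2k-1}}$ | $N^{-1/2}$ | $N^{-1/2}$ |

Root-$N$ estimation requires two moments of the weights in a sequential design and more than three in a prespecified design. No finite number of moments suffices for a fixed ratio. The proof also shows that knowing the propensity score would not improve the sequential rate.

The direction of the stopping rule is essential.

**Proposition 4.** *Let $k\ge2$. If controls are drawn for each case until the first discordant one, then the smallest attainable half-width over $\mathcal P_k$ is at least a constant multiple of $(\log N)^{-2(k-1)}$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

## Numerical illustration

Consider three equally large strata with $\pi_0=(0.1,0.5,0.9)$ and a risk of 100 per 100,000 among the treated. Table 2 gives three choices of risks among the untreated. In those units, all three have $\sum\pi_0b_0=150$ and $\sum\pi_0^2b_0=107$. They therefore give the same distribution of exposures in matched pairs, with a matched odds ratio of one. Concordance sampling distinguishes them with about two controls per case.

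**Table 2.** Values calculated from (1) and Theorem 1. Standard errors (SE) are asymptotic and refer to the log mRR with 500 cases.

| Untreated risks | mRR | mRRT | Controls per case | SE, concordance sampling | SE, true propensity score |
|---|---|---|---|---|---|
| (190, 64, 110) | 0.82 | 0.70 | 2.21 | 0.183 | 0.136 |
| (100, 100, 100) | 1.00 | 1.00 | 2.00 | 0.176 | 0.132 |
| (10, 136, 90) | 1.27 | 1.74 | 1.79 | 0.152 | 0.118 |

## Discussion

In the identities (1), the controls serve only to supply a weight for each case. An unbiased weight suffices, and the sampling process can generate one directly. The same rule estimates every $\theta_a$ for a categorical exposure, and under the null the mean number of controls per case equals the number of exposure levels.

The design has practical limits. A control's exposure must be ascertained before deciding whether to draw the next, which is easier with records or stored specimens than with interviews. Matching must capture all confounding, and eligible controls must be available for each case. A case whose exposure is unusual in its stratum may need many controls.

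Theorem 2 concerns rates, and we do not claim that concordance sampling has the best constant. Its lower bounds assume no regularity in $\boldsymbol C$. When a propensity score model is credible, controls can be shared between cases as in the methods of Liu et al. Combining concordance sampling on some confounders with modelling of the others is a natural next step.

# Appendix

## A. Proofs of the properties of concordance sampling

**Proof of Theorem 1.** Put $o=1/p-1$. Given the case, the geometric distribution gives
$$
\mathbb E(G\mid p)=\frac1p,\qquad \mathbb E(G^2\mid p)=\frac2{p^2}-\frac1p,\qquad \mathbb E\{(G-1)^2\mid p\}=2o^2+o. \tag{3}
$$
Hence $\mathbb E_1\{\mathbb I(A=a)G\}=\theta_a\le1/\mathbb P(Y=1)$. This gives the mean numbers of controls, and consistency follows from (1) and the strong law. Under the null, $\theta_0=\theta_1=1$. The last claim of (a) follows from
$$
b_0+b_1\le(1+\Gamma)\min(b_0,b_1)\le(1+\Gamma)(\pi_0b_0+\pi_1b_1).
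$$

For (b), let $t_a=\mathbb E_1\{\mathbb I(A=a)w\}$. By the delta method, $\log\hat\psi$ has influence function $Aw/t_1-(1-A)w/t_0$. This has mean zero and variance
$$
v=\sum_a\mathbb E_1\{\mathbb I(A=a)w^2\}/t_a^2,
$$
which is also the almost sure limit of $n\,\widehat{\mathrm{se}}^{\,2}$. Substituting (3) gives $v_{mRR}$ as stated, and
$$
v_{mRRT}=2\sigma^2_{mRRT}-\frac1{\alpha_1}+\frac1{\theta_0-\alpha_0}.
$$
Equation (1) completes the proof. ∎

**Proof of Proposition 2.** Under the null and frequency matching, $(\boldsymbol C,A)$ has the same law in the $N_1$ cases and the $N_0$ controls. The conditional odds of being a case in the sample are then the constant $N_1/N_0$. The one-step estimator, rescaled to estimate $\theta_a$, reduces to
$$
\hat\theta_a=1+\frac1{N_1}\sum_{\text{cases}}\frac{\mathbb I(A_i=a)}{\pi_a(\boldsymbol C_i)}-\frac1{N_0}\sum_{\text{controls}}\frac{\mathbb I(A_i=a)}{\pi_a(\boldsymbol C_i)}.
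$$
Estimate $\alpha_a$ by the proportion among the cases. To first order, $\log\hat\psi$ is then the case mean minus the control mean of $\varphi$, where
$$
\varphi_{mRR}=\frac A{\pi_1}-\frac{1-A}{\pi_0},\qquad
\varphi_{mRRT}=\frac1{\alpha_1}\Big(1-\frac{1-A}{\pi_0}\Big).
$$
Each $\varphi$ has mean zero and variance equal to the corresponding $\sigma^2$. The variance $\sigma^2(1/N_1+1/N_0)$ has minimum $4\sigma^2/N$.

For concordance sampling, Theorem 1 gives $n=N/2$ and $v=2\sigma^2$ for the mRRT. It gives $n=N/3$ and $v=2\sigma^2-2$ for the mRR. The range of the variance ratio follows from $\sigma^2_{mRR}=\mathbb E_1\{1/(\pi_0\pi_1)\}\ge4$. ∎

**Proof of Proposition 3.** (a) Each of the $m-m_a$ discordant members precedes all $m_a-1$ other concordant members with probability $1/m_a$. Hence $\mathbb E(G)=1+(m-m_a)/m_a$.

(b) At every draw, the conditional odds of discordance lie in $[o/\Lambda,\Lambda o]$. Thus $G-1$ lies stochastically between two geometric variables on $\{0,1,\dots\}$ with means $o/\Lambda$ and $\Lambda o$. The conditional means of $G-1$ and $G$ are therefore within a factor $\Lambda$ of $o$ and $1/p$, respectively. Apply the strong law to (2). ∎

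## B. Proof of the upper bounds in Theorem 2

Constants in $\lesssim$ and $\asymp$ depend only on $k$, $K$ and $\kappa$. Attach an infinite sequence of potential controls to each case, so that $G$ is defined under every design. Since $\Pr(G>t\mid p)\le e^{-p(t-1)}$, we have $\mathbb E(G^k\mid p)\lesssim p^{-k}$. Therefore
$$
\mathbb E_1(G^k)\lesssim1,\qquad
\mathbb E_1\{G-\min(G,J+1)\}\le J^{1-k}\,\mathbb E_1(G^k)\lesssim J^{1-k}. \tag{4}
$$

Each design below gives a weight $W$ to each case. We estimate $\theta_a$ by the case mean of $\mathbb I(A=a)W$, estimate $\alpha_a$ by a proportion, and substitute into (1). All numerators and denominators in (1) are at least $\kappa$. It therefore suffices to bound the errors of these four means by a quantity tending to zero. If
$$
\mathbb E_1|\mathbb E(W\mid p)-1/p|\le B\quad\text{and}\quad\mathbb E_1(W^2)\le V,\qquad V\ge1,
$$
then Chebyshev's inequality shows that, with probability at least $0.99$, all four errors are
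$$
\lesssim B+\sqrt{V/n}. \tag{5}
$$

### B.1 Sequential designs

Take $W=G$. The mean size of a matched set is at most $1+K$. By Markov's inequality, at least $n_0=\lfloor N/\{100(1+K)\}\rfloor$ sets are completed with probability at least $0.99$.

Let $s=\min(k,2)$. The von Bahr–Esseen inequality [14] states that $\mathbb E|\sum X_i|^s\le2\sum\mathbb E|X_i|^s$ for independent centred variables. Means of independent, identically distributed variables form a reverse martingale, so Doob's inequality gives
$$
\Pr\Big(\sup_{n\ge n_0}|\bar X_n|>t\Big)\le2n_0^{1-s}\,\mathbb E|X_1|^s/t^s .
$$
Apply this to the four centred means, using (4). Their errors at the random number of completed sets are $\lesssim N^{-(s-1)/s}$ with probability at least $0.95$.

### B.2 Fixed-ratio and prespecified designs with $k\le2$

Use $M$ controls per case, $n=\lfloor N/(M+1)\rfloor$ cases and the observable weight $W=\min(G,M+1)$. Then $W^2\le(M+1)^{2-k}G^k$. By (4) and (5), the error is $\lesssim M^{1-k}+(M^{3-k}/N)^{1/2}$. Taking $M\asymp N^{1/(k+1)}$ gives the stated rate.

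### B.3 Prespecified designs with $k>2$

Take an integer $J\asymp N^{1/(k+1)}$. Put $H=\sum_{j=1}^Jj^{2-k}$, $s_0=1$ and $s_j=j^{2-k}/H$ for $1\le j\le J$. Independently for each case, draw $M\in\{0,\dots,J\}$ with $\Pr(M\ge j)=s_j$, so that $\mathbb E(M)=1$. With $n=\lfloor N/200\rfloor$, the budget would be exceeded with probability at most $0.01$. In that event, draw no controls and report any value.

The weight
$$
W=\sum_{j=0}^J\frac{\mathbb I(G>j)\,\mathbb I(M\ge j)}{s_j}
$$
is observable. It satisfies $\mathbb E(W\mid G)=\min(G,J+1)$ and
$$
\mathbb E(W^2\mid G)=\sum_{0\le j,l<\min(G,J+1)}\frac1{s_{\min(j,l)}}\le HG^k .
$$
The error is thus $\lesssim J^{1-k}+\sqrt{H/N}$. Now $H$ has order $J^{3-k}$, $\log N$ or $1$ according as $k<3$, $k=3$ or $k>3$. This gives the three rates.

### B.4 Fixed-ratio designs with $k>2$

Use $M=2m$ controls per case, and put
$$
\ell=\lceil k-1\rceil,\qquad L=\lfloor(k-2)\log m/(8\ell)\rfloor .
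$$
For large $m$, we have $L\ge1$ and $\ell L\le m$. With $T_L$ the Chebyshev polynomial of degree $L$, define
$$
\phi(y)=\frac{1-T_L(1-2y/L)}{2Ly}.
$$
This is a polynomial of degree $L-1$ with $\phi(0)=1$.

For $y=L\sin^2t\in(0,L]$, we have $\phi(y)=\sin^2(Lt)/(L^2\sin^2t)$. For $y>L$, we have $|T_L(1-2y/L)|\le(4y/L)^L\le e^{2y}$. In both ranges,
$$
e^{-2y}|\phi(y)|\le\min\{1,1/(Ly)\}.
$$
All zeros of $T_L(1-2y/L)$ are positive, so its coefficients alternate in sign, as do those of $\phi$. Writing $y=L\sinh^2t$ with $t>0$, so that $Lt\le\sqrt{Ly}$, gives
$$
\phi(-y)=\frac{\sinh^2(Lt)}{Ly}\le e^{2\sqrt{Ly}}.
$$
It follows that $\rho(x)=\phi\{x/(2\ell)\}^\ell$ has alternating coefficients, has $\rho(0)=1$, and satisfies
$$
e^{-x}|\rho(x)|\le\Big(\frac{2\ell}{Lx}\Big)^{k-1},\qquad \rho(-x)\le e^{\sqrt{2\ell Lx}}\qquad(x>0). \tag{6}
$$

Write $\{1-\rho(x)\}/x=\sum_jc_jx^j$. Let $X$ count the concordant controls among the last $m$, and let $(X)_j$ denote a falling factorial. Define
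$$
U=m\sum_jc_j\,m^j\frac{(X)_j}{(m)_j},\qquad W=\min(G,m)+\mathbb I(G>m)\,U .
$$

*Bias.* Since $(X)_j/(m)_j$ has mean $p^j$, we have $\mathbb E(U\mid p)=\{1-\rho(mp)\}/p$. Also $\mathbb E\{\min(G,m)\mid p\}=\{1-(1-p)^m\}/p$. The two halves of the set are independent given $p$, so (6) yields
$$
|\mathbb E(W\mid p)-1/p|=(1-p)^m|\rho(mp)|/p\lesssim(mL)^{1-k}p^{-k}.
$$

*Second moment.* We have $m^j(X)_j/(m)_j\le(X+1)^j$ and $\sum_j|c_j|x^j=\{\rho(-x)-1\}/x$. Hence $|U|\le m\,\rho(-X-1)$. By (6) and the inequality $2\sqrt{uv}\le4u+v/4$,
$$
U^2\le m^2e^{8\ell L+(X+1)/4}.
$$
Moreover, $\mathbb E(e^{X/4}\mid p)\le e^{mp/2}$ and $e^{8\ell L}\le m^{k-2}$. Therefore
$$
\mathbb E\{\mathbb I(G>m)U^2\mid p\}\lesssim m^ke^{-mp/2}\lesssim p^{-k},
$$
and $\mathbb E_1(W^2)\lesssim1$.

By (5), the error is $\lesssim(m\log m)^{1-k}+\sqrt{m/N}$. Taking $m\asymp(N\log N)^{1/(2k-1)}/\log N$ gives the stated rate. ∎

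## C. Proofs of the lower bounds

### C.1 Two populations

Put $\eta=\min\{1/4,(K-2^k)/3\}$. Let $\lambda$ be a finitely supported signed measure on $(0,1/2)$ with
$$
\int d\lambda=0,\qquad\int u^{-k}\,d|\lambda|\le\eta. \tag{7}
$$
Write $\|\lambda\|=\int d|\lambda|$ and $g=\int u^{-1}d\lambda$. Both are at most $\eta$ in absolute value.

Index the strata by $u$, with $\pi_0(u)=u$. Their distribution $F$ gives mass $|\lambda|(\{u\})/u$ to each of $u$ and $1-u$, for $u$ in the support of $\lambda$, and the remaining mass to $1/2$. For $0<\epsilon\le1/2$ and any $0<\beta\le1/2$, define $\mathbb P^\pm$ by
$$
b_1(u)=\beta,\qquad b_0(u)=\beta\,[1\pm\epsilon\,\mathrm{sign}\,\lambda(\{u\})].
$$
The prevalence is $\beta$, and the conditional risk ratios lie in $[2/3,2]$.

Among the cases, the treated have stratum measure $(1-u)F$ and the untreated have stratum measure $uF\pm\epsilon\lambda$. Since $F$ is symmetric, $\alpha_0=\alpha_1=1/2$. Further, $\theta_1=1$, $\theta_0=1\pm\epsilon g$, and
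$$
\mathbb E_1(p^{-k})\le2\int u^{1-k}dF+\eta/2\le2^k+3\eta\le K .
$$
Thus $\mathbb P^\pm\in\mathcal P_k$, and
$$
\psi_{mRR}=\frac1{1\pm\epsilon g},\qquad\psi_{mRRT}=\frac1{1\pm2\epsilon g}. \tag{8}
$$

For either target, the two logarithms differ by at least $2\epsilon|g|$. An interval of half-width below $\epsilon|g|$ with 95% coverage under both populations would force the laws of the data to be at total variation distance at least $0.9$. If their Kullback–Leibler divergence, denoted KL, is at most one, Pinsker's inequality bounds that distance by $2^{-1/2}$. So it suffices to make $\epsilon|g|$ large while keeping $\mathrm{KL}\le1$.

*Recorded covariates.* We may assume that $u$ is hidden. Split each stratum into $Q$ equal parts, give the parts independent uniform labels in $[0,1]$, and let $\boldsymbol C$ be the label. For almost every labelling, the parameters and membership in $\mathcal P_k$ are unchanged. A coverage guarantee therefore persists after averaging over labellings. Two cases share a part with probability at most $N^2/Q$. Outside this event, the experiment can be coupled to one in which every case receives a fresh label independent of everything else. Recording $\boldsymbol C$ thus adds at most $2N^2/Q$ to the total variation distance, and $Q$ is arbitrary.

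### C.2 Two bounds on the divergence

Suppose first that a design has at most $n$ cases. Reveal $(u,A)$ for $n$ cases. The controls then have the same conditional law under $\mathbb P^+$ and $\mathbb P^-$. Since $uF-\epsilon\lambda\ge|\lambda|/2$, bounding the divergence of each case by its $\chi^2$ divergence gives
$$
\mathrm{KL}\le8n\epsilon^2\|\lambda\|. \tag{9}
$$
This bound also holds when the propensity score is known.

For the second bound, let $f_M(z\mid u)$ be the binomial$(M,u)$ probability function, and define
$$
\|\lambda\|_M=\sum_{z=0}^M\Big|\int f_M(z\mid u)\,d\lambda\Big|.
$$
In a prespecified design, the cases' exposures are fair coin flips under every population in C.1. The joint law of these exposures and the $M_i$ therefore does not depend on $\lambda$, $\epsilon$ or the sign. Given them, the matched sets are independent, and the sets of treated cases contribute no divergence.

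For an untreated case, $u$ has law $2(uF\pm\epsilon\lambda)\ge|\lambda|$, and the number of concordant controls is sufficient. The $\chi^2$ divergence of its set is at most
$$
\sum_z\frac{\{4\epsilon\int f_M(z\mid u)\,d\lambda\}^2}{\int f_M(z\mid u)\,d|\lambda|}\le16\epsilon^2\|\lambda\|_M .
$$
Hence, for every prespecified design,
$$
\mathrm{KL}\le16\epsilon^2\,\mathbb E\sum_i\|\lambda\|_{M_i}. \tag{10}
$$

### C.3 Sequential designs

Let $e_u$ be the unit mass at $u$. For $0<\delta\le1/8$, take
$$
\lambda=\tfrac14\eta\,\delta^k(e_\delta-2e_{2\delta}+e_{3\delta}). \tag{11}
$$
This satisfies (7), with $\|\lambda\|=\eta\delta^k$ and $g=\eta\delta^{k-1}/12$.

Taking $\delta=1/8$ and $\epsilon=1/(2\sqrt n)$ in (9) shows that any design with at most $n$ cases has half-width
$$
\gtrsim n^{-1/2}. \tag{12}
$$
Taking $n=N$, $\delta=N^{-1/k}$ and $\epsilon=1/2$ gives the bound $N^{-(k-1)/k}$. Together these prove the last column of Table 1.

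### C.4 Prespecified designs

The second derivative in $u$ of a product of $M$ Bernoulli$(u)$ probability functions is a sum of $M(M-1)$ terms, each of $\ell_1$ norm 4. The measure (11) takes a second difference, so
$$
\|\lambda\|_M\le\eta\delta^k\min\{1,(M\delta)^2\}. \tag{13}
$$
The minimum is at most $M\delta$, and $\sum_iM_i\le N$. Thus (10) gives $\mathrm{KL}\le4\epsilon^2N\delta^{k+1}$. Taking $\epsilon=1/2$ and $\delta=N^{-1/(k+1)}$ gives the bound $N^{-(k-1)/(k+1)}$. With (12), this settles every $k\ne3$.

For $k=3$, let $\mathcal D$ be the set of integer powers of two in $[N^{-1/8},1/8]$, and let $D=|\mathcal D|\asymp\log N$. Summing geometric series on either side of $\delta=1/M$ gives
$$
\sum_{\delta\in\mathcal D}\delta^{-1}\min\{1,(M\delta)^2\}\le4M .
$$
The law of the $M_i$ does not depend on $\delta$. Hence, for any given design, some $\delta\in\mathcal D$ satisfies
$$
\mathbb E\sum_i\min\{1,(M_i\delta)^2\}\le4N\delta/D .
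$$
For this $\delta$, (10) and (13) give $\mathrm{KL}\le16\epsilon^2\delta^4N/D$. Choose $\epsilon=\delta^{-2}\sqrt{D/N}/4$, which is at most $1/2$ for large $N$. Then $\mathrm{KL}\le1$ and $\epsilon g\asymp\sqrt{\log N/N}$.

### C.5 Fixed-ratio designs

For $k\le2$, the bound follows from C.4. For the remaining range we use the following measure, defined for $k\ge2$, integers $L\ge2$ and $0<h\le1/(4L^2)$:
$$
\lambda=\tfrac14\eta h^k\sum_{j=1}^L\omega_j\,e_{hj^2},\qquad
\omega_j=2(-1)^{j-1}j^2\binom{2L}{L+j}\Big/\binom{2L}{L}. \tag{14}
$$
The finite-difference identity
$$
\sum_{j=-L}^L(-1)^j\binom{2L}{L+j}q(j)=0
$$
holds for every polynomial $q$ of degree below $2L$. Taking $q=1$ gives $\sum_j\omega_j/j^2=1$, so $g=\eta h^{k-1}/4$. Taking $q(j)=j^{2i+2}$ gives
$$
\int u^i\,d\lambda=0\qquad(0\le i\le L-2). \tag{15}
$$
Also $\sum_j|\omega_j|j^{-2k}\le2\sum_jj^{-2}<4$. Thus (7) holds.

Given the ratio $M$, put $L=\lceil\log_2N\rceil+2$ and $h=1/\{32L\max(M,L)\}$. We use the expansion
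$$
f_M(z\mid u)=\sum_{i=z}^M(-1)^{i-z}\binom Mi\binom izu^i .
$$
By (15), the bound $u\le hL^2$ on the support, and $i!\ge(i/e)^i$,
$$
\|\lambda\|_M\le\eta\sum_{i\ge L-1}\frac{(2MhL^2)^i}{i!}
\le\eta\sum_{i\ge L-1}\Big(\frac{eL}{16i}\Big)^i
\le\eta\,2^{2-L}\le\frac\eta N .
$$
With $\epsilon=1/2$, (10) gives $\mathrm{KL}\le1$. The design has at most $N/(M+1)$ cases, so (12) also applies. Its half-width is therefore
$$
\gtrsim\max\Big[\{L\max(M,L)\}^{1-k},\ \sqrt{(M+1)/N}\Big].
$$
Use the first term if $M\le(N\log N)^{1/(2k-1)}/\log N$, and the second otherwise. Both give $(N\log N)^{-(k-1)/(2k-1)}$ up to a constant. This completes the proof of Theorem 2. ∎

### C.6 Proofs of Propositions 1 and 4

For Proposition 1, use (14) with $k=2$, $K=5$, $L=M+2$, $h=1/(4L^2)$ and $\epsilon=1/2$. By (15), $\|\lambda\|_M=0$, so the exposures in a 1:$M$ set have the same law under $\mathbb P^+$ and $\mathbb P^-$. Since $g>0$, (8) places their risk ratios on opposite sides of one. ∎

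For Proposition 4, use (14) with $L=\lceil\log_2N\rceil+2$, $h=1/(4L^2)$ and $\epsilon=1/2$. The data are a function of $N$ completed sets. An untreated case has $z$ concordant controls followed by a discordant one with probability $u^z(1-u)$. By (15),
$$
\sum_{z\ge0}\Big|\int u^z(1-u)\,d\lambda\Big|\le\int u^{L-2}\,d|\lambda|\le\frac\eta N .
$$
The argument for (10), with these probabilities in place of $f_M$, gives $\mathrm{KL}\le1$. Finally, $g\asymp(\log N)^{-2(k-1)}$. ∎
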